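# A Short Proof of the Consistency Conditions for a Recursive Kernel Regression Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greblicki and Pawlak (1987) gave conditions on $\{h_n\}$ for weak, strong, and complete convergence, at almost every point, of the regression estimate $\sum_{i\le n}Y_iK((x-X_i)/h_i)/\sum_{i\le n}K((x-X_i)/h_i)$. We give a short proof of their results under their assumptions: the kernel is comparable to a non-increasing radial function of order $o(\|x\|^{-d})$ and, for necessity, is integrable. One assertion needs correction, since their main condition is not necessary when $\{h_n\}$ is unbounded. For arbitrary positive $h_n$, distribution-free weak consistency under $E|Y|<\infty$ is equivalent to $\#\{i\le n:h_i>\varepsilon\}=o(\sum_{i\le n}\min(h_i,1)^d)$ for all $\varepsilon>0$. For bounded $\{h_n\}$ this is the original criterion. The same condition gives strong consistency when $E|Y|\log^{1+\delta}(2+|Y|)<\infty$ for some $\delta>0$.

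*AMS subject classification:* 62G08, 62G20.

*Key words and phrases:* recursive kernel estimate, pointwise consistency, bandwidth sequence, differentiation of measures.

## 1. Introduction

Suppose that $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ are independent and identically distributed in $R^d\times R$, and write $\mu$ for the law of $X$. Given a non-negative Borel kernel $K$ and positive numbers $h_n$, the regression $m(x)=E\{Y|X=x\}$ is estimated by

$$\hat m(x)=\frac{\sum_{i=1}^nY_iK((x-X_i)/h_i)}{\sum_{i=1}^nK((x-X_i)/h_i)},$$

with $0/0=0$. The estimate is *weakly*, *strongly*, or *completely consistent* if, at almost every $(\mu)$ point $x$, it tends to $m(x)$ in probability, almost surely, or completely, respectively. The last means that $\sum_nP\{|\hat m(x)-m(x)|>\varepsilon\}<\infty$ for all $\varepsilon>0$.

Devroye [2] and Greblicki *et al.* [5] obtained distribution-free pointwise results for the non-recursive estimate. The recursive one was treated by Devroye and Wagner [3] when $\mu$ has a density, and by Krzyżak and Pawlak [8] for general $\mu$ and kernels of bounded support. Walk [9] proved strong consistency for merely integrable $Y$ under further restrictions on the kernel and bandwidths; see also Györfi *et al.* [7].

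Our subject is the characterization due to Greblicki and Pawlak [6]. It involves the conditions

$$\lim_{n\to\infty}\frac{\sum_{i=1}^nh_i^dI_{\{h_i>\varepsilon\}}}{\sum_{i=1}^nh_i^d}=0\qquad\text{for all }\varepsilon>0,\tag{1}$$

$$\sum_{n=1}^\infty h_n^d=\infty,\tag{2}$$

$$\sum_{n=1}^\infty\exp\Big(-\alpha\sum_{i=1}^nh_i^d\Big)<\infty\qquad\text{for all }\alpha>0.\tag{3}$$

According to [6], (1) and (2) characterize weak consistency for $E|Y|<\infty$ and strong consistency for $E|Y|^{1+\delta}<\infty$, while (1) and (3) characterize complete consistency for bounded $Y$. The kernel is subject to (6) below and, for necessity, to (8).

We prove all of these assertions except the necessity of (1) for unbounded $\{h_n\}$. That assertion is false, as the example ending Section 4 shows. The reason is that a bounded kernel gives an observation bounded weight, however large its bandwidth. We therefore put

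$$t_n=\sum_{i=1}^n\min(h_i,1)^d,\qquad N_n(\varepsilon)=\#\{i\le n:h_i>\varepsilon\},$$

and work with

$$\lim_{n\to\infty}N_n(\varepsilon)/t_n=0\qquad\text{for all }\varepsilon>0,\tag{4}$$

$$\sum_{n=1}^\infty e^{-\alpha t_n}<\infty\qquad\text{for all }\alpha>0.\tag{5}$$

Under the same assumptions on $K$ and $Y$, we show for every positive sequence that (4) characterizes weak and strong consistency, and that (4) with (5) characterizes complete consistency. The conditions of [6] always imply these, and are equivalent to them for bounded $\{h_n\}$.

The proof is shorter than that of [6] in three places.

- *Necessity.* In [6] there is one argument for (2) and a longer one, through the convergence of an associated density estimate, for (1). Here both come from the single line (13).
- *Bias.* In [6] a limit theorem for one bandwidth is taken from [5] and then averaged in a second lemma. We sum the kernels first and make one estimate.
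- *Random error.* One truncation inequality serves for both weak and strong consistency. It also needs only a logarithmic moment for the latter.

We include a proof of the result on complete convergence, which is stated without proof in [6].

Several ingredients are borrowed. Slicing a radial kernel into balls comes from [5], and the use of the lower bound (14) from [2]. The Jensen step in (13) is used in [6] to derive (2); what is new is that, summed over all observations, it gives the entire criterion. Truncation, dyadic blocking, and fixing some of the signs in a random sum are classical devices. Beyond elementary probability we use only the Lebesgue–Besicovitch differentiation theorem and the inequalities of Doob and Bernstein, each stated where it is applied.

## 2. Lemmas

The norm is $l_2$ or $l_\infty$, and $S_h(x)$ is the closed ball with center $x$ and radius $h$. As in [6], the kernel satisfies

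$$c_1H(\|x\|)\le K(x)\le c_2H(\|x\|),\qquad\lim_{t\to\infty}t^dH(t)=0,\tag{6}$$

where $c_1,c_2>0$ and $H$ is non-negative and non-increasing on $[0,\infty)$ with $0<H(0)=H(0+)<\infty$. Hence there are $c,k>0$ and $0<r\le1$ with

$$cI_{\{\|x\|\le r\}}\le K(x)\le k.\tag{7}$$

For necessity, again as in [6], we also assume

$$\int K(x)\,dx<\infty.\tag{8}$$

Fix $x$. If $V$ is a Borel function of $Y$, let $V_i$ be the same function of $Y_i$, and put

$$W_i=K\Big(\frac{x-X_i}{h_i}\Big),\qquad T_n(V)=\sum_{i=1}^nW_iV_i,\qquad s_n=ET_n(1),\qquad M_n=T_n(Y)-ET_n(Y).$$

Thus $\hat m(x)=T_n(Y)/T_n(1)$. Taking $\varepsilon<h_1$ in (4), so that $N_n(\varepsilon)\ge1$, we see that

$$\text{(4) implies }t_n\to\infty.\tag{9}$$

**Lemma 1.** *Assume* (4) *and* (6), *and let $E|V|<\infty$. At almost every $(\mu)$ point $x$ we have $\inf_ns_n/t_n>0$, hence $s_n\to\infty$, and*

$$ET_n(V)/s_n\to E\{V|X=x\}.$$

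This is proved in the Appendix.

**Lemma 2.** *Assume* (7) *and $E|Y|<\infty$. For all $x$, $n$, and $L>0$,*

$$E|M_n|\le L\sqrt{ks_n}+2ET_n\big(|Y|I_{\{|Y|>L\}}\big).$$

*Proof.* Split $Y$ into $YI_{\{|Y|\le L\}}$ and $YI_{\{|Y|>L\}}$. The first part contributes to $M_n$ a centered sum with variance at most $L^2\sum_{i\le n}EW_i^2\le L^2ks_n$. Bound the contribution of the second part by the triangle inequality. ∎

The last lemma serves only to translate our conditions into those of [6].

**Lemma 3.** *Condition* (1) *implies* (4), *and* (1) *with* (3) *implies* (5). *Conversely,* (4) *implies* (2), *and* (5) *implies* (3). *If $\{h_n\}$ is bounded,* (4) *implies* (1).

*Proof.* Let $u_n=\sum_{i\le n}h_i^d$, and let $u_n(\varepsilon)$ be the numerator in (1). Then $u_n-u_n(1)\le t_n\le u_n$ and $\varepsilon^dN_n(\varepsilon)\le u_n(\varepsilon)$. Under (1), therefore, $t_n/u_n\to1$ and $N_n(\varepsilon)=o(t_n)$, which gives the first sentence. The others follow from $t_n\le u_n$, (9), and $u_n(\varepsilon)\le N_n(\varepsilon)\sup_ih_i^d$. ∎

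## 3. Weak Consistency

**Theorem 1.** *Let $K$ satisfy* (6). *If* (4) *holds, in particular if* (1) *and* (2) *hold, then $\hat m$ is weakly consistent for every distribution of $(X,Y)$ with $E|Y|<\infty$.*

*Conversely, let $K$ also satisfy* (8), *and let $\hat m$ be weakly consistent for every distribution with $|Y|\le1$. Then* (4) *and* (2) *hold, and so does* (1) *if $\{h_n\}$ is bounded.*

*Proof of Theorem 1.* By Lemma 3, only the statements about (4) need proof.

Assume (4). By Lemma 1,

$$\frac{T_n(Y)}{s_n}=m(x)+o(1)+\frac{M_n}{s_n}\qquad\text{a.e. }(\mu),\tag{10}$$

where the $o(1)$ term is not random. It is therefore enough to show that

$$M_n/s_n\to0.\tag{11}$$

Indeed, the case $Y\equiv1$ then gives $T_n(1)/s_n\to1$, and we take the quotient. This reduction is valid for each of the three modes of convergence.

By Lemmas 1 and 2, at almost every $(\mu)$ point $x$ and for all $L=1,2,\dots$,

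$$\limsup_{n\to\infty}E|M_n|/s_n\le2E\{|Y|I_{\{|Y|>L\}}\,|\,X=x\}.$$

As $L\to\infty$, the right side tends to zero a.e. $(\mu)$ by dominated convergence. So (11) holds in probability.

For the converse, note first that if $X$ is uniform on a ball of volume $v$, then $EW_i\le\min(k,\,h_i^dv^{-1}\int K)$. Hence

$$s_n\le Ct_n\tag{12}$$

for all $x$ and $n$, with $C$ depending only on $K$ and $v$.

Given $\varepsilon>0$, take $X$ uniform on $S_{r\varepsilon/2}(0)$. Let $Y=1$ if the first coordinate of $X$ is positive, and $Y=0$ otherwise. Since $m=0$ on half of the ball, there is a point $x$ of the ball at which $\hat m(x)\to0$ in probability. As $0\le\hat m(x)\le1$, also $E\hat m(x)\to0$.

If $h_i>\varepsilon$, then $\|x-X_i\|\le r\varepsilon<rh_i$, so $W_i\ge c$ and $EW_iY_i\ge c/2$. Using $W_i\le k$, then independence and Jensen's inequality, and finally (12), we obtain

$$E\hat m(x)\ \ge\ \sum_{i=1}^nE\frac{W_iY_i}{k+\sum_{j\le n,\,j\ne i}W_j}\ \ge\ \frac{\sum_{i=1}^nEW_iY_i}{k+s_n}\ \ge\ \frac{cN_n(\varepsilon)}{2(k+Ct_n)}.\tag{13}$$

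Since $k+Ct_n\le(k/t_1+C)t_n$, condition (4) follows. ∎

## 4. Strong Consistency

**Theorem 2.** *Let $K$ satisfy* (6). *If* (4) *holds, in particular if* (1) *and* (2) *hold, then $\hat m$ is strongly consistent for every distribution with $E|Y|\log^{1+\delta}(2+|Y|)<\infty$ for some $\delta>0$. This includes every distribution with $E|Y|^{1+\delta}<\infty$.*

*Conversely, let $K$ also satisfy* (8), *and let $\hat m$ be strongly consistent for every distribution with $|Y|\le1$. Then* (4) *and* (2) *hold, and so does* (1) *if $\{h_n\}$ is bounded.*

The following is immediate from Theorems 1 and 2.

**Corollary.** *Let $K$ satisfy* (6) *and* (8), *and fix $\delta>0$. The following are equivalent:*

(a) *weak consistency for all distributions with $E|Y|^{1+\delta}<\infty$;*

(b) *strong consistency for all such distributions;*

(c) *condition* (4).

*For bounded $\{h_n\}$ they are also equivalent to* (1) *and* (2).

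*Proof of Theorem 2.* The converse is contained in Theorem 1, so we need only show that (11) holds almost surely.

Put $V=|Y|\log^{1+\delta}(2+|Y|)$. By Lemma 1, at almost every $(\mu)$ point $x$ we have $s_n\to\infty$ and $ET_n(V)=O(s_n)$. Fix such an $x$. For large $j$, let $n_j$ be the last $n$ with $s_n\le2^j$. Since $|Y|I_{\{|Y|>L\}}\le V/\log^{1+\delta}(2+L)$, Lemma 2 with $L=2^{j/4}$ gives

$$E|M_{n_j}|=O(2^jj^{-1-\delta}).$$

The sequence $\{M_n\}$ is a martingale, so Doob's inequality $P\{\max_{n\le N}|M_n|>u\}\le E|M_N|/u$ yields

$$\sum_jP\Big\{\max_{n\le n_j}|M_n|>\varepsilon2^j\Big\}<\infty\qquad\text{for all }\varepsilon>0.$$

By the Borel–Cantelli lemma, $2^{-j}\max_{n\le n_j}|M_n|\to0$ almost surely. If $2^{j-1}<s_n\le2^j$, then $n\le n_j$ and $|M_n|/s_n$ is at most twice this quantity. This proves (11). ∎

We turn to complete convergence.

**Theorem 3.** *Let $K$ satisfy* (6). *If* (4) *and* (5) *hold, in particular if* (1) *and* (3) *hold, then $\hat m$ is completely consistent for every distribution with bounded $Y$.*

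*Conversely, let $K$ also satisfy* (8), *and let $\hat m$ be completely consistent for every distribution with $|Y|\le1$. Then* (4), (5), *and* (3) *hold, and so does* (1) *if $\{h_n\}$ is bounded.*

*Proof of Theorem 3.* By Lemma 3 we may again confine ourselves to (4) and (5).

Bernstein's inequality [1] states that a sum of independent centered variables, each bounded in modulus by $b$ and with total variance at most $w$, exceeds $u$ in modulus with probability at most $2\exp(-u^2/(2w+2bu/3))$. If $|Y|\le\gamma$, it applies to $M_n$ with $b=2k\gamma$ and $w=k\gamma^2s_n$. Thus

$$P\{|M_n|>\varepsilon s_n\}\le2e^{-\beta s_n},$$

where $\beta>0$ depends only on $\varepsilon$, $k$, and $\gamma$. Since $\inf_ns_n/t_n>0$ a.e. $(\mu)$, condition (5) makes these bounds summable. So (11) holds completely.

For the converse, Theorem 1 gives (4), and hence $t_n\to\infty$. Let $X$ be uniform on $S_2(0)$, and let $Y=\pm1$ with equal probabilities, independently of $X$. Then $m=0$, and there is an $x\in S_1(0)$ at which $\hat m(x)\to0$ completely.

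Fix $0<\rho\le r$ and put $\alpha=(\rho/2)^d$. Call the index $i$ *near* if $\|x-X_i\|\le\rho\min(h_i,1)$; in that case $W_i\ge c$. The number $J_n$ of near indices $i\le n$ has mean $\alpha t_n$ and variance at most $\alpha t_n$. By Chebyshev's inequality, Markov's inequality, and (12), the event

$$D_n=\{\alpha t_n/2\le J_n\le2\alpha t_n,\ \ T_n(1)\le2Ct_n\}$$

has probability at least $1/4$ for large $n$.

Condition on $X_1,\dots,X_n$. With probability $2^{-J_n}$, every near index has $Y_i=1$. Independently of this, the sum of the remaining terms $W_iY_i$ is non-negative with probability at least $1/2$, by symmetry. When both events occur on $D_n$, we have $\hat m(x)\ge cJ_n/T_n(1)\ge c\alpha/(4C)$. Hence, for large $n$,

$$P\{\hat m(x)\ge c\alpha/(4C)\}\ge\tfrac18\,4^{-\alpha t_n}.$$

The left side is summable, and $\alpha$ can be taken arbitrarily small. This gives (5). ∎

**Example.** The restriction to bounded $\{h_n\}$ in the necessity of (1) cannot be dropped. Let $h_n^d=n$ for $n=2,4,8,\dots$, and $h_n^d=n^{-1/2}$ otherwise. Then

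$$t_n\ge\sqrt n,\qquad N_n(\varepsilon)\le\varepsilon^{-2d}+\log_2n.$$

So (4) and (5) hold, and the consistency conclusions of Theorems 1–3 are valid for every kernel satisfying (6). Yet for $\varepsilon=1$ and $n=2^j$, the ratio in (1) is at least $n/(n+2\sqrt n)$, which tends to $1$.

The step of [6] that fails is the claim, in the proof of its Theorem 1, that the term $V_1(x)$ is non-negative. The difference $m(y)f(y)-m(x)f(x)$ integrated there is negative for $y$ outside the support of $\mu$.

## Appendix

We use the Lebesgue–Besicovitch theorem in the following form (Federer [4, Sections 2.8–2.9]; for cubes see also Wheeden and Zygmund [10, Chapter 10]). *If $\sigma$ is a Borel measure on $R^d$, finite on bounded sets, and $g$ is locally $\sigma$-integrable, then for almost every $(\sigma)$ point $x$*

$$\frac1{\sigma(S_h(x))}\int_{S_h(x)}|g(z)-g(x)|\,\sigma(dz)\to0\qquad\text{as }h\to0.$$

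*Proof of Lemma 1.* Apply the theorem with $\sigma$ equal to $\mu$ plus Lebesgue measure, and with the function $d\mu/d\sigma$, which is positive a.e. $(\mu)$. It shows that $\mu(S_h(x))/\sigma(S_h(x))$ has a positive limit a.e. $(\mu)$. So for almost every $(\mu)$ point $x$ there is an $a>0$ with

$$\mu(S_h(x))\ge ah^d\qquad\text{for }0<h\le1.\tag{14}$$

By (7), $s_n\ge c\sum_{i\le n}\mu(S_{rh_i}(x))\ge car^dt_n$. With (9), this gives the assertions about $s_n$.

Now put $g(z)=E\{V|X=z\}$. Fix an $x$ at which (14) holds and at which the theorem applies to $\mu$ and $g$. Define a finite measure $\nu$ and a non-increasing function $G_n$ by

$$\nu(dz)=|g(z)-g(x)|\,\mu(dz),\qquad G_n(u)=\sum_{i=1}^nH(u/h_i).$$

Given $\eta>0$, choose $\rho>0$ such that $\nu(S)\le\eta\mu(S)$ for every closed ball $S$ with center $x$ and radius at most $\rho$. By monotone convergence the same holds for open balls.

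For $\tau\ge G_n(\rho)$, the level set $\{z:G_n(\|x-z\|)>\tau\}$ is either empty or one of these balls. For $\tau<G_n(\rho)$, its $\nu$-measure is at most $\nu(R^d)$. Integrating over $\tau>0$ and using (6), we obtain

$$\begin{aligned}|ET_n(V)-g(x)s_n|&\le c_2\int G_n(\|x-z\|)\,\nu(dz)\\&\le c_2\eta\int G_n(\|x-z\|)\,\mu(dz)+c_2\nu(R^d)G_n(\rho)\\&\le(c_2/c_1)\,\eta s_n+c_2\nu(R^d)G_n(\rho).\end{aligned}$$

Finally, for $0<\varepsilon\le1$,

$$G_n(\rho)\le H(0)N_n(\varepsilon)+t_n\sup_{0<h\le\varepsilon}h^{-d}H(\rho/h).$$

The first term is $o(t_n)$ by (4), and the supremum tends to zero with $\varepsilon$ by (6). Hence $G_n(\rho)=o(t_n)=o(s_n)$. Since $\eta$ is arbitrary, $ET_n(V)/s_n\to g(x)$. ∎
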